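# A One-Search Proof of the Characterization of Definite Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indexed family of recursive rules is definitely inferable from positive data exactly when its definite finite tell-tales are uniformly computable. The usual proof of this theorem builds and verifies two procedures, one for each implication. In this paper, we show that one procedure is enough. Either side of the equivalence supplies a list of finite sets labelled by indices, and the same search through the list finds both a tell-tale and a correct guess. The theorem for complete data follows as a special case.

## 1. Introduction

In Gold's identification in the limit[4], a learner may revise its guess finitely often and need not know which guess is the last. Angluin[1] characterized the indexed families learnable in this way from positive data by means of finite tell-tales. Definite inference, also called finite identification, allows only one guess. Mukouchi[7, Theorem 3.2] characterized it by means of definite finite tell-tales, and Lange&Zeugmann[6] obtained the same characterization.

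Mukouchi's proof has two separate halves. The first constructs an effective presentation of a rule, simulates a learner on it, and shows that the data consumed form a definite finite tell-tale. The second constructs a learner that waits for a tell-tale to appear. Each procedure has its own proofs of termination and correctness. To our knowledge, later accounts keep this plan, and it is the simplest one known.

We observe that the second procedure can also do the work of the first. It is run on a recursively enumerable set of pairs, each consisting of a finite set and an index. Such a set is an enumeration operator in the sense of Friedberg&Rogers[2]. The closest earlier notion in inductive inference is the preset learner of Gierasimczuk&de Jongh[3], which draws its guess from a given collection of definite finite tell-tales. Our contribution is to obtain both implications from a single search of this kind.

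Section 2 fixes the terminology. Section 3 proves the theorem from the definitions alone, and Section 4 derives the version for complete data. Section 5 compares the old and new proofs.

## 2. Preliminaries

We work in the setting of [7]. Fix a recursively enumerable set $U$. A *rule* is a nonempty subset of $U$, and an *index* is a positive integer.

**Definition 2.1.** *A sequence of rules $C=R_1,R_2,\ldots$ is an indexed family of recursive rules iff some algorithm decides, given $i$ and $w\in U$, whether $w\in R_i$.*

Throughout, $C$ is such a family. A rule may have several indices, and rules are always compared as sets. Given $i$, we can enumerate $R_i$ by enumerating $U$ and testing membership.

**Definition 2.2.** *A positive presentation of a rule $R$ is an infinite sequence whose set of terms is $R$. A complete presentation of $R$ is an infinite sequence whose set of terms is*

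$$R^*=(R\times\{1\})\cup((U-R)\times\{0\}).$$

A *definite inference machine* is an algorithm that reads data one at a time and may halt with an index, its *guess*.

**Definition 2.3.** *$C$ is definitely inferable from positive (complete) data iff some definite inference machine, on every positive (complete) presentation of every rule $R$ of $C$, halts with a guess $j$ such that $R_j=R$.*

## 3. Definite inference from positive data

**Definition 3.1.** (Mukouchi[7]) *A finite set $S\subseteq R_i$ is a definite finite tell-tale of $R_i$ iff every rule of $C$ that includes $S$ equals $R_i$.*

**Theorem 3.1.** (Mukouchi[7], Lange&Zeugmann[6]) *$C$ is definitely inferable from positive data if and only if some algorithm, given any index $i$, lists a definite finite tell-tale of $R_i$ and halts.*

**Proof:** Either condition supplies a recursively enumerable set $W$ of pairs $(S,j)$, with $S$ an explicitly given finite set, such that for every rule $R$ of $C$,

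$$\text{some }(S,j)\in W\text{ has }S\subseteq R,\text{ and every such pair has }R_j=R. \tag{$*$}$$

Given computable tell-tales $S_i$, take the pairs $(S_i,i)$. Then $(*)$ holds by Definition 3.1.

Given a machine, enumerate all its halting runs and take the pairs (set of data read, guess). A halting run reads only elements of $R$ iff it is a run on a positive presentation of $R$, since any finite sequence from $R$ can be continued to such a presentation. So $(*)$ holds by Definition 2.3.

Now consider the following search, where $R$ is a rule of $C$.

```
procedure P(an enumeration of R);
begin
    repeat run the enumerations of W and R for one more computation step
    until some (S, j) has appeared in W and all of S has appeared in R;
    return the first such pair
end.
```

By $(*)$, the search halts and $R_j=R$. By $(*)$ again, every rule of $C$ that includes $S$ equals $R_j$, so $S$ is a definite finite tell-tale of $R$.

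To infer $C$, run $P$ on the given presentation and output $j$. To compute a tell-tale from $i$, run $P$ on the enumeration of $R_i$ and output $S$. ∎

**Corollary 3.2.** (Mukouchi[7]) *If $C$ is definitely inferable from positive data, then $R_i\subseteq R_j$ implies $R_i=R_j$.*

Indeed, $R_j$ then includes a definite finite tell-tale of $R_i$.

The proof of the theorem uses the freedom to continue a finite sequence to a presentation. The next example shows that any proof must use some freedom of this kind.

**Example 3.1.** *Let $R_i=\{i,i+1,\ldots\}$. If only increasing presentations were admitted, a machine could infer this class by returning its first datum. Yet $R_2$ has no definite finite tell-tale, because $R_2\subsetneq R_1$.*

## 4. Definite inference from complete data

Complete data need no further construction. We use the standard device of replacing a rule $R$ by $R^*$, the graph of its characteristic function.

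**Definition 4.1.** (Mukouchi[7]) *Let $T,F\subseteq U$ be finite. A rule is consistent with $\langle T,F\rangle$ iff it includes $T$ and is disjoint from $F$. We call $\langle T,F\rangle$ a pair of definite finite tell-tales of $R_i$ iff $R_i$ is the one and only rule of $C$ consistent with it.*

**Theorem 4.1.** (Mukouchi[7]) *$C$ is definitely inferable from complete data if and only if some algorithm, given any index $i$, lists a pair of definite finite tell-tales of $R_i$ and halts.*

**Proof:** The sequence $C^*=R_1^*,R_2^*,\ldots$ is an indexed family of recursive rules over $U\times\{0,1\}$, and $R_i^*=R_j^*$ iff $R_i=R_j$. The positive presentations of $R^*$ are the complete presentations of $R$. The finite subsets of $U\times\{0,1\}$ correspond effectively to the pairs $\langle T,F\rangle$ through $S=(T\times\{1\})\cup(F\times\{0\})$, and $S\subseteq R^*$ iff $R$ is consistent with $\langle T,F\rangle$. Hence the assertion is Theorem 3.1 for $C^*$. ∎

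## 5. Discussion

We have proved Theorems 3.2 and 4.1 of [7] at full strength. Rules may be finite or repeated, guesses are indices of the given family, and the algorithm producing a tell-tale halts.

The earlier proof is already short, and the saving is in its structure. We keep two of its ingredients: the continuation of a finite sequence to a presentation, and the search for a finite set among the data. The former is also the familiar reason why a hypothesis verifiable with certainty is topologically open (cf. Kelly[5]). In exchange for the remark that the halting runs of a machine can be enumerated, three things disappear.

- **The second procedure.** The tell-tale algorithm and the learner return the two components of the output of $P$, so only one procedure has to be shown terminating and correct.
- **The effective presentation.** The earlier proof must turn an index into an infinite computable presentation, with repetitions when the rule is finite. The search $P$ accepts any enumeration, even one that stops producing elements.
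- **The separate argument about a competing rule.** The earlier proof supposes that a second rule includes the extracted set and derives a failure of the machine. Here the condition $(*)$ that makes the guess correct also makes the set a tell-tale.

The proof also explains the contrast with Angluin's theorem[1], in which tell-tales need only be enumerable. A machine that halts marks the end of the data it uses, so each set in $W$ is known in full as soon as it appears.
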